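\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\calF}{\mathcal F}
\newcommand{\calE}{\mathcal E}
\newcommand{\tP}{\widetilde\Phi}
\newcommand{\tM}{\widetilde M}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\Var}{Var}

\title{Stochastic Modified Equations Mispredict the Almost Sure Convergence Rate of Stochastic Gradient Descent in Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear inverse problem, stochastic gradient descent (SGD) and its discretized stochastic modified equation (SME) have the same expected loss at every iteration. We ask whether single runs of the two also converge at the same rate. We study the sensing model of Cerrai, Li, Nair and Yoon~\cite{CLNY} on the torus, with a Gaussian or Mat\'ern kernel, and compute the exact polynomial decay exponents for every target and every step size in the stability range.

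The exponents differ. For SGD, the $L^q(\Omega)$ norm of the loss decays with an exponent $\rho_{2q}$ that is explicit in the $L^{2q}$ Besov regularity of the target and of the kernel. The almost sure exponent is $\rho_\infty$, whatever the step size. For the discretized SME the almost sure exponent is $\rho_2-1/\kappa$, where $\kappa$ is a finite tail index that does not depend on the target. For a Mat\'ern kernel and an image with edges, the SME with a small step converges polynomially faster than SGD, and the gap does not close as the step tends to zero. For the Gaussian kernel, the discretized SME converges polynomially slower than SGD at every step size.
\end{abstract}

\section{Introduction}

In deconvolution the unknown is a function and the data are local averages of it. SGD is a cheap solver for such problems: each step reads one measurement and corrects the current image near the place where it was taken. The solver is usually run once, so the speed of a single run is of direct interest.

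Stochastic modified equations model SGD by replacing the sampling noise with Gaussian noise of the same covariance~\cite{LTE,GKK}. Cerrai, Li, Nair and Yoon~\cite{CLNY} constructed the SME in a Hilbert space. They proved that, on bounded time intervals, its Euler--Maruyama discretization agrees with SGD to second order against smooth functionals. They tested this on a sensing problem, first with a smooth target and then with a photograph that has sharp edges, and they displayed one run of each dynamics side by side.

This paper asks whether two such runs converge at the same rate. Let $\calF$ be the loss and $\eta$ the step size. We compare
\begin{itemize}
\item $\phi_n$, the SGD iterate;
\item $\varphi(t)$, the solution of the SME;
\item $\widetilde\varphi_n$, its Euler--Maruyama discretization with step $\eta$.
\end{itemize}
The setting is favorable to the SME. The problem is linear, so $\E\calF(\phi_n)=\E\calF(\widetilde\varphi_n)$ exactly, for all $n$.

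The answer is nevertheless negative. Suppose that the kernel smooths by $m$ derivatives in dimension $d$, and that the initial error has $s_p$ derivatives in $L^p$. Put
\[
\rho_p=1+\frac1m\min\Big\{s_p,\;m-d+\frac dp\Big\},\qquad 2\le p\le\infty .
\]
We prove that the best exponents $r$ in bounds of the form $O(n^{-r})$ are as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & $(\E\calF^q)^{1/q}$ & $\calF$, almost surely\\ \hline
SGD & $\rho_{2q}$ for all $q\ge1$ & $\rho_\infty$\\
discretized SME & $\rho_2$ for $1\le q<\kappa$ & $\rho_2-1/\kappa$
\end{tabular}
\end{center}
Here $\kappa$ is finite and $1/\kappa=O(\eta)$. Thus SGD responds to the whole Besov spectrum of the image, while the SME sees only its Sobolev regularity. For a planar image with edges and $m=3$, the expected loss has exponent $7/6$. A run of the discretized SME has exponent $7/6-O(\eta)$, and a run of SGD has exponent exactly $1$.

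Two mechanisms produce the table. The residual of SGD concentrates near singularities, and the occasional sample taken there makes the loss spike. The SME averages the residual over space and misses these spikes. On the other hand, each SGD step is a contraction, while a Gaussian step is not. The discretized SME therefore has heavy-tailed bursts that SGD does not have. The main work is to control all moments of SGD at a fixed step size, and to show that a single number $\kappa$ governs both the moments and the bursts of the SME.

The exponent $\rho_2$ of the expected loss is known. Berthier, Bach and Gaillard~\cite{BBG} identified it, with an upper bound for the best iterate and a lower bound for the last one. Their interpolation example on the torus is the recursion studied here. Last-iterate results in expectation appear in~\cite{VPF,VKY,DD}. Almost sure upper bounds for online kernel learning with decreasing steps are in~\cite{TY}, and worst-case almost sure rates for the last iterate of SGD are in~\cite{OPW}. For least-squares SMEs in finite dimension, Schertzer and Pillaud-Vivien~\cite{SP} prove polynomial bounds in expectation and, with label noise, heavy tails. Heavy tails created by multiplicative noise go back to Kesten~\cite{Kesten} and were studied for SGD in~\cite{GSZ,HM}. Our study of $\kappa$ through a running maximum is analogous to Junk's treatment of directed polymers~\cite{Junk}. As far as we know, the higher-moment and almost sure entries of the table are new for both dynamics.

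Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:model} sets up the dynamics. Section~\ref{sec:analysis} proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:examples} evaluates the exponents in three examples.

\section{Preliminaries}\label{sec:prelim}

Let $\T^d=\mathbb R^d/\mathbb Z^d$ and $H=L^2(\T^d;\mathbb R)$. We write $\|\cdot\|$ for Hilbert space norms, $\|\cdot\|_p$ for the norm of $L^p(\T^d)$, and $[X]_q=(\E|X|^q)^{1/q}$. Constants $c,C>0$ may depend on the kernel, on $\eta$ and on exponents, but never on time indices. Constants in $O(\cdot)$ may also depend on the initial vector and, in almost sure statements, on the sample.

\subsection{Martingale and Gaussian Inequalities}

The first lemma collects standard forms of the Burkholder, dual Doob and Rosenthal inequalities~\cite{Burk,Pin}.

\begin{lemma}\label{lem:mart}
Let $(Y_j)$ be a finite martingale difference sequence in a separable Hilbert space, let $\E_j$ denote conditioning on the past of $Y_j$, and let $q\ge1$.
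\begin{enumerate}
\item[(a)] If $Y_j=\xi_j-\E_j\xi_j$ with $(\xi_j)$ adapted, then $[\|\sum Y_j\|^2]_q\le C[\sum\|\xi_j\|^2]_q$.
\item[(b)] $[\|\sum Y_j\|^2]_q\le C[\sum\E_j\|Y_j\|^2]_q+C(\sum\E\|Y_j\|^{2q})^{1/q}$.
\item[(c)] If $(b_j)$ is predictable and $\E_j\|Y_j\|^r\le C_rb_j^r$ for every $r\ge1$, then $[\max_n\|\sum_{j\le n}Y_j\|]_q\le C[(\sum b_j^2)^{1/2}]_q$. For conditionally Gaussian $Y_j$ one may take $b_j^2=\E_j\|Y_j\|^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] \textnormal{(Carbery--Wright~\cite{CW})} If $P\ge0$ is a continuous polynomial of degree at most $8$ in a Gaussian vector and $\E P>0$, then $\Prob(P\le t\,\E P)\le Ct^{1/8}$, with $C$ absolute.
\item[(b)] \textnormal{(Zakai~\cite{Zakai})} For $p\ge2$, $u\in H$ and a cylindrical Wiener process $W$,
\[
\Big[\Big\|u+\int_0^t\Sigma_s\,dW_s\Big\|\Big]_p^2\le\|u\|^2+(p-1)\int_0^t\big[\|\Sigma_s\|_{\rm HS}\big]_p^2\,ds .
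\]
In particular $[\|u+X\|]_p^2\le\|u\|^2+(p-1)\E\|X\|^2$ for centered Gaussian $X$.
\item[(c)] Let $(\mathfrak G_l)$ be a filtration, $B_l\in\mathfrak G_{l+1}$ and $p_l=\Prob(B_l\mid\mathfrak G_l)$. Then $\Prob(\text{no $B_l$ occurs and }\sum p_l\ge t)\le e^{-t}$.
\end{enumerate}
\end{lemma}

Part (a) is dimension-free, so it extends to Hilbert spaces by projection. For (b), It\^o's formula shows that the $p$-th moment $y(t)$ satisfies $y'\le\frac12p(p-1)y^{1-2/p}[\|\Sigma_t\|_{\rm HS}]_p^2$. Part (c) holds because $\prod_{l<n}\mathbf 1_{B_l^c}e^{p_l}$ is a supermartingale.

\subsection{Decay Rates and Besov Exponents}

For a nonnegative sequence put
\[
\rate(y_n)=\sup\{r\in\mathbb R:\ y_n=O(n^{-r})\}.
\]
Markov's inequality and the Borel--Cantelli lemma give
\begin{equation}\label{eq:BC}
\rate(Y_n)\ge\rate([Y_n]_q)-1/q\quad\text{a.s.}
\end{equation}
If $\rate(y_n)\ge1$ and $\rate(z_n)\ge0$, then splitting the sum at $n/2$ gives
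\begin{equation}\label{eq:conv}
\rate\Big(\sum_{j<n}y_jz_{n-1-j}\Big)\ge\min\{\rate(y_n),\rate(z_n)\}.
\end{equation}

Let $(\Delta_j)_{j\ge0}$ be a smooth Littlewood--Paley decomposition with nonnegative even symbols~\cite{ST}. The kernel of $\Delta_j$ has $L^1$ norm at most $C$ and supremum at most $C2^{jd}$. The Besov exponents of $f\in H$ are
\[
s_p(f)=\sup\{s:\ \|\Delta_jf\|_p=O(2^{-js})\},\qquad 2\le p\le\infty .
\]
They are nonincreasing in $p$, and $s_\infty(f)\ge-d/2$.

\section{SGD and the Modified Equation for the Sensing Problem}\label{sec:model}

\subsection{The Sensing Model and SGD}

Fix $\varepsilon>0$ and $m\in(d/2,\infty]$. Define the kernel $K\in H$ by its Fourier coefficients
\[
\widehat K(k)=\big(1+4\pi^2\varepsilon^2|k|^2/m\big)^{-m/2}\ \ (m<\infty),\qquad
\widehat K(k)=e^{-2\pi^2\varepsilon^2|k|^2}\ \ (m=\infty).
\]
The case $m=\infty$ is the periodic version of the Gaussian kernel of~\cite[Section~5.2]{CLNY}. Each $K$ is a mixture of heat kernels, so it is even and positive. With $a_x=K(x-\cdot)$ and a target $\bar\phi\in H$, the losses are
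\[
\calF_x(\phi)=\tfrac12\langle a_x,\phi-\bar\phi\rangle^2,\qquad \calF(\phi)=\int_{\T^d}\calF_x(\phi)\,dx .
\]
The operator $A=\int a_x\otimes a_x\,dx$ is convolution with the continuous positive function $R=K*K$. In the real trigonometric basis $(e_k)$ it has eigenvalues $\lambda_k=\widehat K(k)^2\in(0,1]$. Put
\[
L(u)=\langle Au,u\rangle=\|K*u\|^2\le\|u\|^2,\qquad \tau=\|K\|^2=\sum_k\lambda_k,
\]
so that $2\calF(\phi)=L(\phi-\bar\phi)$. We assume throughout that
\[
0<\eta\tau<2,\qquad u_0:=\phi_0-\bar\phi\ne0,
\]
and we set $c_0=\eta(2-\eta\tau)$ and $S=I-\eta A$.

Let $x_0,x_1,\dots$ be independent and uniform on $\T^d$. The SGD error $u_n=\phi_n-\bar\phi$ satisfies
\[
u_{n+1}=M_nu_n,\qquad M_n=I-\eta\,a_{x_n}\otimes a_{x_n}.
\]
Write $v_n=K*u_n$ for the residual and $\zeta_n=v_n(x_n)$ for its sampled value. Then
\begin{equation}\label{eq:energy}
\|u_{n+1}\|^2=\|u_n\|^2-c_0\zeta_n^2,\qquad v_{n+1}=v_n-\eta\zeta_nR(\cdot-x_n).
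\end{equation}
In particular $\sum_n\zeta_n^2\le\|u_0\|^2/c_0$ on every path. The triangle inequality gives
\begin{equation}\label{eq:kick}
\eta|\zeta_n|\,L(K)^{1/2}\le L(u_n)^{1/2}+L(u_{n+1})^{1/2}.
\end{equation}

\subsection{The Modified Equation and Its Discretization}

For this model the SME of~\cite{CLNY} is
\begin{equation}\label{eq:sme}
d\varphi=-A(\varphi-\bar\phi)\,dt+\sqrt\eta\int_{\T^d}(A-a_x\otimes a_x)(\varphi-\bar\phi)\,W(dx,dt),\qquad\varphi(0)=\phi_0,
\end{equation}
where $W$ is space-time white noise. It has a unique solution, with locally bounded moments of all orders~\cite[Section~3.3]{CLNY}. The Euler--Maruyama error $\widetilde u_n=\widetilde\varphi_n-\bar\phi$ satisfies
\[
\widetilde u_{n+1}=\tM_n\widetilde u_n,\qquad \tM_n=S+\eta G_n .
\]
The $G_n$ are independent copies of a centered Gaussian self-adjoint Hilbert--Schmidt operator $G$, which has the covariance of $a_{x_0}\otimes a_{x_0}$.

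Put $\Phi_{n,j}=M_{n-1}\cdots M_j$ and $\Phi_n=\Phi_{n,0}$, and define $\tP_{n,j}$ and $\tP_n$ likewise. The operators $M_n$ and $\tM_n$ have the same mean $S$ and the same covariance. Hence every bounded quadratic form has the same expectation at $\Phi_nu$ and at $\tP_nu$. Both laws are invariant under conjugation by translations, so the laws of $L(\Phi_na_x)$ and $L(\tP_na_x)$ do not depend on $x$.

For a bounded operator $B$ from $H$ to a Hilbert space,
\begin{equation}\label{eq:cov}
\E\|B(M_0-S)u\|^2=\eta^2\int(K*u)(x)^2\|Ba_x\|^2dx-\eta^2\|BAu\|^2 .
\end{equation}
Telescoping gives two Duhamel formulas:
\begin{align}
\Phi_nu&=S^nu+\sum_{j<n}S^{n-1-j}(M_j-S)\Phi_ju,\label{eq:fwd}\\
\Phi_nu&=S^nu+\sum_{j<n}\Phi_{n,j+1}(M_j-S)S^ju.\label{eq:bwd}
\end{align}
The terms of \eqref{eq:fwd} are martingale differences in increasing order of $j$, and those of \eqref{eq:bwd} in decreasing order. Formulas \eqref{eq:cov}--\eqref{eq:bwd} also hold with tildes, and the differences are then conditionally Gaussian.

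\subsection{The Mean Dynamics and the Exponents}

Define the source and capacity exponents
\[
\beta(u)=\sup\Big\{b\ge0:\sum_k\lambda_k^{-b}\langle u,e_k\rangle^2<\infty\Big\},\qquad
\delta=\beta(K)=1-\frac d{2m}\in(0,1].
\]
Thus $\sum_k\lambda_k^{1-b}$ is finite for $b<\delta$ and infinite for $b>\delta$. For $2\le p\le\infty$ set
\begin{equation}\label{eq:rho}
\rho_p=\begin{cases}1+\frac1m\min\{s_p(u_0),\ m-d+d/p\},&m<\infty,\\[2pt]
1+\min\{\beta(u_0),1\},&m=\infty.\end{cases}
\end{equation}
These numbers are positive and nonincreasing in $p$. In both cases $\rho_2=1+\min\{\beta(u_0),\delta\}$. The next lemma is proved in Appendix~\ref{app:mean}.

\begin{lemma}\label{lem:mean}
Let $u\in H$, $0<\vartheta<\delta$ and $2\le p\le\infty$.
\begin{enumerate}
\item[(a)] The sequence $L(S^nu)$ is nonincreasing, has sum at most $\|u\|^2/c_0$, and has rate $1+\beta(u)$. Moreover $h_n:=\|S^na_x\|^2=O(n^{-\vartheta})$.
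\item[(b)] $\|K*u\|_\infty^2\le CL(u)^\vartheta\|u\|^{2-2\vartheta}$.
\item[(c)] If $m<\infty$, then $s_p(K*u)=s_p(u)+m$, $s_p(R)=2m-d+d/p$, and $\|\Delta_jR\|_1\le C2^{-2mj}$.
\item[(d)] $\rho_p=\min\{\rate\|S^nv_0\|_p^2,\ \rate\|S^nR\|_p^2\}$, and the second entry equals $2\delta+2(1-\delta)/p$.
\end{enumerate}
\end{lemma}

\section{Long-Time Error Analysis}\label{sec:analysis}

We begin with a short form of the result.

\begin{theorem}[informal statement]
Almost surely, the loss of SGD has rate $\rho_\infty$ and the loss of the discretized SME has rate $\rho_2-1/\kappa$, where $0<1/\kappa<\eta\tau$.
\end{theorem}

Each dynamics needs an upper and a lower bound on the loss.
\begin{itemize}
\item For SGD, we bound all moments of the residual by pairing the run with a time-reversed run. We then show that a faster decay would force the target and the kernel to be smoother than they are.
\item For the SME, we prove a dichotomy. Below a critical moment $\kappa$, all moments decay like the mean. Above it, the loss can grow by a factor $y$ in $O(\log y)$ steps, with probability about $y^{-\kappa}$.
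\end{itemize}
Sections~\ref{sec:sgd} and~\ref{sec:gauss} prepare these bounds, and Section~\ref{sec:final} combines them.

\subsection{Moments and Spikes of SGD}\label{sec:sgd}

\begin{lemma}[Averaged fluctuation]\label{lem:avg}
Let $q\ge1$, $0<\vartheta<\delta$ and $w_n=\Phi_nu-S^nu$. Then for $N\ge1$ and $y\in\T^d$,
\[
\Big[\frac1N\sum_{n\le N}\|w_n\|^2\Big]_q\le CN^{-\vartheta}\|u\|^2,\qquad
\Big[\frac1N\sum_{n\le N}\|\Phi_na_y\|^2\Big]_q\le CN^{-\vartheta}.
\]
In particular $\E\|\Phi_nK\|^2=O(n^{-\vartheta})$.
\end{lemma}

\begin{proof}
By \eqref{eq:fwd}, the vector $(w_n)_{n\le N}\in H^{N+1}$ equals $\sum_{j<N}(\xi_j-\E_j\xi_j)$, where
\[
\xi_j=-\eta\langle a_{x_j},\Phi_ju\rangle\big(\mathbf 1_{n>j}S^{n-1-j}a_{x_j}\big)_{n\le N}.
\]
By \eqref{eq:energy}, on every path
\[
\sum_j\|\xi_j\|^2\le\frac{\eta^2\|u\|^2}{c_0}\sum_{i<N}h_i\le CN^{1-\vartheta}\|u\|^2 .
\]
Lemma~\ref{lem:mart}(a) gives the first bound, and the second follows from $h_n=O(n^{-\vartheta})$. The last claim holds because $\|\Phi_nK\|$ is nonincreasing.
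\end{proof}

\begin{lemma}[Pointwise residual]\label{lem:point}
For every $u\in H$ and $q\ge1$,
\[
\rate\Big(\sup_y\big[\langle a_y,\Phi_nu\rangle^2\big]_q\Big)\ge\min\big\{\rate\|K*S^nu\|_\infty^2,\ 2\delta\big\}.
\]
Consequently $\rate L(u_n)\ge\rate\|v_n\|_\infty^2\ge\rho_\infty$ almost surely.
\end{lemma}

\begin{proof}
Fix $n$ and $y$. Put $z_0=a_y$ and $z_{i+1}=M_{n-1-i}z_i$. This is SGD started at $a_y$, with the samples read backwards. Since the $M_j$ are self-adjoint, for $0\le i\le n$,
\begin{equation}\label{eq:pair}
\langle a_y,\Phi_nu\rangle=\langle z_i,S^{n-i}u\rangle+\langle z_i,w_{n-i}\rangle .
\end{equation}
The first term is a martingale in $i$ that starts at $(K*S^nu)(y)$. Its increments are $\xi_i-\E_i\xi_i$, where
\[
\xi_i=-\eta\langle a_{x_{n-1-i}},z_i\rangle\,(K*S^{n-1-i}u)(x_{n-1-i}).
\]
By \eqref{eq:energy}, $\sum_i\langle a_{x_{n-1-i}},z_i\rangle^2\le\tau/c_0$. Lemma~\ref{lem:mart}(a) therefore gives
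\[
\big[\langle z_i,S^{n-i}u\rangle^2\big]_q\le C\max_{n/2\le j\le n}\|K*S^ju\|_\infty^2,\qquad i\le n/2 .
\]
Now average \eqref{eq:pair} over $0\le i\le n/2$. The square of the averaged second term is at most
\[
C\Big(\frac1n\sum_{i\le n}\|z_i\|^2\Big)\Big(\frac1n\sum_{i\le n}\|w_i\|^2\Big).
\]
By H\"older's inequality and Lemma~\ref{lem:avg} with exponent $2q$, its $L^q(\Omega)$ norm is at most $Cn^{-2\vartheta}\|u\|^2$. This proves the first claim.

For $u=u_0$ the right side of that claim is $\rho_\infty\le2$, by Lemma~\ref{lem:mean}(d). The map $x\mapsto a_x\in H$ is H\"older continuous because $m>d/2$, and $\|u_n\|\le\|u_0\|$. Hence $\|v_n\|_\infty$ is within $O(1/n)$ of the maximum of $|v_n|$ over a deterministic grid of $O(n^{C})$ points, with $C$ independent of $q$. So $\rate[\|v_n\|_\infty^2]_q\ge\rho_\infty-C/q$. Apply \eqref{eq:BC} and let $q\to\infty$.
\end{proof}

\begin{lemma}[Spikes]\label{lem:spike}
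Almost surely, $\rate L(u_n)\le\rho_\infty$.
\end{lemma}

\begin{proof}
Suppose not. By \eqref{eq:kick} there are $r>\rho_\infty$, $B<\infty$ and an event $\calE$ of positive probability on which
\[
L(u_n)^{1/2}+|\zeta_n|\le B(n+1)^{-r/2}\quad\text{for all }n .
\]

\emph{Case $m<\infty$.} Since $\rho_\infty\le2\delta<2$, we may assume $r<\min\{2,\rho_\infty+2\delta\}$. Let
\[
Z_n=\{x:\ |v_n(x)|>B(n+1)^{-r/2}\}.
\]
On $\calE$ we have $x_n\notin Z_n$ for all $n$. By Lemma~\ref{lem:tools}(c), $\sum_n|Z_n|<\infty$ almost surely on $\calE$.

Put $N=\lceil2^{2mj}\rceil$. For large $j$ there is then a random $n\in[N,2N]$ with $|Z_n|\le1/N$. Split $v_n$ into its parts off and on $Z_n$. Since $2^{jd}\le N^{1-\delta}$, Lemma~\ref{lem:point} gives
\begin{equation}\label{eq:block}
\|\Delta_jv_n\|_\infty\le CBN^{-r/2}+CN^{-\delta}\|v_n\|_\infty=O(N^{-r/2}).
\end{equation}

Fix $l\ge0$. Choose a point $y_j$, measurable with respect to $x_0,\dots,x_{l-1}$, at which $|\Delta_jv_l|$ is at least half its maximum. By \eqref{eq:energy}, on $\calE$ and for large $j$,
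\[
\tfrac12\|\Delta_jv_l\|_\infty\le\|\Delta_jv_n\|_\infty+\eta B\sum_{l\le i<2N}(i+1)^{-r/2}|\Delta_jR(y_j-x_i)| .
\]
The last sum has expectation at most $CN^{1-r/2}\|\Delta_jR\|_1\le CN^{-r/2}$. It is therefore almost surely $O(j^2N^{-r/2})$. Together with \eqref{eq:block}, this shows that almost surely on $\calE$,
\[
s_\infty(v_l)\ge mr\quad\text{for every }l .
\]
Almost surely some $\zeta_l$ is nonzero, since otherwise the nonzero continuous function $v_0$ would vanish at every $x_l$. For such an $l$, the difference $v_l-v_{l+1}$ is a nonzero multiple of a translate of $R$. So both $s_\infty(v_0)$ and $s_\infty(R)$ are at least $mr$. By Lemma~\ref{lem:mean}(c) this means $r\le\rho_\infty$, a contradiction.

\emph{Case $m=\infty$ and $\beta(u_0)<1$.} We may assume $1+\beta(u_0)<r<2$. Take $n=\lceil1/\lambda_k\rceil$ at a sample point in $\calE$. Then
\[
|\langle u_0,e_k\rangle|\le\big(L(u_n)/\lambda_k\big)^{1/2}+\eta\sqrt{2\lambda_k}\sum_{i<n}|\zeta_i|=O\big(\lambda_k^{(r-1)/2}\big).
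\]
Every positive power of $(\lambda_k)$ is summable, so $\beta(u_0)\ge r-1$. This is a contradiction.

\emph{Case $m=\infty$ and $\beta(u_0)\ge1$.} Now $r>2$. On $\calE$ we have $\sum|\zeta_i|<\infty$ and $v_n\to0$ in $H$. Hence $v_0=R*\mu$, where $\mu$ is the atomic measure with masses $\eta\zeta_i$ at the points $x_i$. All Fourier coefficients of $R$ are nonzero, so $\mu$ is a nonzero measure determined by $v_0$. But almost surely no $x_i$ lies in its fixed countable set of atoms. This is again a contradiction.
\end{proof}

\subsection{The Critical Moment of the Discretized SME}\label{sec:gauss}

Define
\[
\Psi_N(u)=\max_{n\le N}L(\tP_nu),\qquad J_N(u)=\sum_{n\le N}L(\tP_nu),\qquad
\mu_N(q)=\inf_{L(u)=1}[\Psi_N(u)]_q .
\]
The numbers $\mu_N(q)$ are nondecreasing in $N$ and in $q$. By \eqref{eq:cov} and the equivalence of Gaussian moments, $[L(\tM_0u)]_q\le CL(u)$. Hence
\begin{equation}\label{eq:crude}
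[\Psi_N(u)]_q\le C_{N,q}L(u).
\end{equation}
The first lemma says that four steps spread any error in all directions.

\begin{lemma}[Non-degeneracy]\label{lem:nondeg}
There is $c_1>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $L(u)=1$, then $L(Gu)\ge c_1g^2$ for some standard normal variable $g$. Moreover $\Prob(Gu\in\mathcal C)\ge\frac12$, where $\mathcal C=\{w:\|w\|^2\le10\tau,\ L(w)\ge c_1/4\}$.
\item[(b)] For every $u$ and every bounded $B$, $\ \E\|B\tP_4u\|^2\ge c\,L(u)\int\|Ba_x\|^2dx$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $e,e'$ be the normalized cosine and sine of one nonzero frequency, with eigenvalue $\lambda$. Put $v=K*u$. Since $e^2+e'^2=2$,
\[
\E\langle e,Gu\rangle^2+\E\langle e',Gu\rangle^2=\lambda\big(2\|v\|^2-\langle v,e\rangle^2-\langle v,e'\rangle^2\big)\ge\lambda .
\]
This gives the first claim with $c_1=\lambda^2/2$. The second follows from $\Prob(|g|\ge\frac12)>0.6$, the bound $\E\|Gu\|^2\le\tau$ and Markov's inequality.

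(b) Put $\Theta(w,w')=\E\langle w',G_2G_1w\rangle^2$, $v=K*w$ and $v'=K*w'$. Then $\Theta$ is the squared distance in $L^2(\T^d\times\T^d)$ from the continuous function
\[
F(x,y)=v(x)R(x-y)v'(y)
\]
to the functions of the form $f_1(x)+f_2(y)$. We claim that $\Theta(w,w')>0$ when $w,w'\ne0$. Otherwise $F=f_1(x)+f_2(y)$ everywhere, and there are two cases.
\begin{itemize}
\item If both $v$ and $v'$ have a zero, this forces $F\equiv0$. That is impossible because $R>0$.
\item If $v$, say, has no zero, choose three distinct points $y_i$ with $v'(y_i)\ne0$. The functions $F(\cdot,y_i)$ lie in the span of $f_1$ and $1$. So three distinct translates of $R$ are linearly dependent. That is impossible because no Fourier coefficient of $R$ vanishes.
\end{itemize}
Convolution with $K$ is compact. Therefore $\mathcal C$ is weakly sequentially compact and $\Theta$ is weakly sequentially continuous. It follows that $\Theta\ge c$ on $\mathcal C\times\mathcal C$.

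Expand $\tP_4$ in the independent centered operators $G_0,\dots,G_3$. The sixteen terms are orthogonal. By (a) and homogeneity,
\[
\E\langle z,\tP_4u\rangle^2\ge\eta^8\,\E\,\Theta(G_0u,G_3z)\ge cL(u)L(z).
\]
Take $z=B^*f$ and sum over an orthonormal basis of vectors $f$.
\end{proof}

\begin{lemma}[Dichotomy]\label{lem:dich}
Let $q\ge1$. If $\sup_N\mu_N(q)<\infty$, then $[\sup_n\|\tP_nu\|^2]_q\le C\|u\|^2$ for all $u\in H$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Put $Y=\max_{n\le N}\|\tP_nu\|^2+J_N(u)$. We show that
\begin{equation}\label{eq:Y}
[Y]_q\le C\big(\|u\|^2+[\Psi_N(u)]_q\big).
\end{equation}
Write $U_n=\tP_nu$. By \eqref{eq:energy} and the equality of second moments,
\[
\|U_{n+1}\|^2=\|U_n\|^2-c_0L(U_n)+D_n,
\]
where
\[
D_n=2\eta\langle SU_n,G_nU_n\rangle+\eta^2\big(\|G_nU_n\|^2-\E_n\|G_nU_n\|^2\big).
\]
Hence $Y\le C\|u\|^2+C\max_{n\le N}|\sum_{j<n}D_j|$.

The first term of $D_n$ is conditionally Gaussian, with variance at most $C\|K*SU_n\|_\infty^2L(U_n)$. The second has conditional $L^r$ norm at most $C_rL(U_n)$. Fix $0<\vartheta<\delta$. By Lemma~\ref{lem:mean}(b), Lemma~\ref{lem:mart}(c) applies with
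\[
b_n^2=L(U_n)^{1+\vartheta}\|U_n\|^{2-2\vartheta},\qquad\text{and}\qquad\sum_{n<N}b_n^2\le\Psi_N(u)^\vartheta Y^{2-\vartheta}.
\]
Thus $[Y]_q\le C\|u\|^2+C[\Psi_N(u)]_q^{\vartheta/2}[Y]_q^{1-\vartheta/2}$. Since $[Y]_q$ is finite, Young's inequality gives \eqref{eq:Y}.

\emph{Step 2.} We show that
\begin{equation}\label{eq:Jbar}
\sup_N\Big[\int J_N(a_x)\,dx\Big]_q<\infty .
\end{equation}
By hypothesis, for each $N$ there is $u$ with $L(u)=1$ and $[\Psi_{N+5}(u)]_q\le C$. The function $\nu(w)=[\Psi_{N+4}(w)]_q^{1/2}$ is a norm on $H$. The Markov property gives $\E\,\nu(Su+\eta Gu)^{2q}\le C$. By convexity and the symmetry of $G$, also $\E\,\nu(\eta Gu)^{2q}\le C$.

Lemma~\ref{lem:nondeg}(a) now provides $w\in\mathcal C$ with $\nu(w)\le C$. By \eqref{eq:Y}, $[J_{N+4}(w)]_q\le C$. By Lemma~\ref{lem:nondeg}(b),
\[
\E\big(J_{N+4}(w)\mid G_4,G_5,\dots\big)\ge c\int\sum_{n\le N}L(\tP_{n+4,4}a_x)\,dx .
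\]
The integral has the law of $\int J_N(a_x)dx$. Jensen's inequality gives \eqref{eq:Jbar}.

\emph{Step 3.} Apply \eqref{eq:bwd} to the vector $(A^{1/2}\tP_nu)_{n\le N}\in H^{N+1}$. Lemma~\ref{lem:mart}(c) and \eqref{eq:cov} give
\begin{equation}\label{eq:J}
[J_N(u)]_q\le C\|u\|^2+C\sum_{j\ge0}\Big[\int(K*S^ju)(x)^2J_N(a_x)\,dx\Big]_q .
\end{equation}
By Minkowski's inequality, the $j$-th term is at most $L(S^ju)[J_N(K)]_q$.

First take $u=K$. Choose $j_0$ so that $C\sum_{j\ge j_0}L(S^jK)\le\frac12$, and absorb the terms $j\ge j_0$ into the left side. The terms $j<j_0$ are bounded uniformly in $N$ by \eqref{eq:Jbar}, since $\|K*S^jK\|_\infty\le\tau$. Hence $\sup_N[J_N(K)]_q<\infty$.

Now \eqref{eq:J} gives $[J_N(u)]_q\le C\|u\|^2$ for every $u$. Since $\Psi_N\le J_N$, the claim follows from \eqref{eq:Y}.
\end{proof}

We define the critical moment by
\begin{equation}\label{eq:kappa}
\kappa=\sup\{q\ge1:\ \sup\nolimits_N\mu_N(q)<\infty\}.
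\end{equation}
It depends only on the kernel and on $\eta$. By Lemma~\ref{lem:dich}, for every nonzero $u$ it is also the supremum of the $q$ with $\E\sup_nL(\tP_nu)^q<\infty$.

\begin{corollary}\label{cor:kappa}
We have $1<\frac12+\frac1{\eta\tau}\le\kappa<\infty$.
\end{corollary}

\begin{proof}
Let $p=1+2/(\eta\tau)>2$. By Lemma~\ref{lem:tools}(b) and \eqref{eq:cov},
\[
[\|\tM_0u\|]_p^2\le\|u\|^2-\eta\big(2-(p-1)\eta\tau\big)L(u)-(p-2)\eta^2\|Au\|^2\le\|u\|^2 .
\]
So $\|\tP_nu\|^p$ is a supermartingale, and $\sup_nL(\tP_nu)$ has finite moments of every order $q<p/2$. This proves the lower bound.

By symmetry and Lemma~\ref{lem:nondeg}(a),
\[
[L(\tM_0u)]_q\ge\eta^2[L(Gu)]_q\ge\eta^2c_1[g^2]_qL(u).
\]
For large $q$ the right side is at least $2L(u)$. Then $\mu_N(q)\ge2^N$, so $\kappa<\infty$.
\end{proof}

\begin{lemma}[Decay below $\kappa$]\label{lem:decay}
If $1\le q<\kappa$ and $u\in H$, then
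\[
\rate[L(\tP_nu)]_q\ge1+\min\{\beta(u),\delta\}.
\]
\end{lemma}

\begin{proof}
Put
\[
f_n=[L(\tP_nK)]_q,\qquad y_n=[\|\tP_nK\|^2]_q,\qquad g_n=\sup_{\|u\|\le1}[L(\tP_nu)]_q .
\]
Independence gives $f_{n+l}\le g_ny_l$. From \eqref{eq:cov}--\eqref{eq:bwd} and Lemma~\ref{lem:mart}(c),
\begin{align}
y_n&\le Ch_n+C\sum_{j<n}f_jh_{n-1-j},\label{eq:F}\\
[L(\tP_nu)]_q&\le CL(S^nu)+C\sum_{j<n}L(S^ju)f_{n-1-j}.\label{eq:B}
\end{align}
By Lemma~\ref{lem:avg}, $\E\|\tP_nK\|^2=\E\|\Phi_nK\|^2$ has positive rate. By Lemma~\ref{lem:dich}, $[\|\tP_nK\|^2]_{q'}$ is bounded for $q<q'<\kappa$. Interpolation gives $\rate(y_n)>0$, and so $\rate(f_n)>0$.

Lemma~\ref{lem:mean}(a) implies $L(S^nu)\le C\|u\|^2/(n+1)$. So \eqref{eq:B} and \eqref{eq:conv} give $\rate(g_n)\ge\min\{1,\rate(f_n)\}$. Therefore
\[
\rate(f_n)\ge\min\{1,\rate(f_n)\}+\rate(y_n).
\]
This forces $\rate(f_n)>1$. Then \eqref{eq:F} gives $\rate(y_n)\ge\delta$, and the last display gives $\rate(f_n)\ge1+\delta$. Insert this in \eqref{eq:B} and use \eqref{eq:conv}.
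\end{proof}

\begin{lemma}[Bursts above $\kappa$]\label{lem:burst}
For $q>\kappa$ there are $N\in\mathbb N$ and $c>0$ such that
\[
\Prob\big(\Psi_{Ni}(u)\ge yL(u)\big)\ge cy^{-q}\qquad\text{for all }u\ne0,\ i\ge0,\ 1\le y\le2^i .
\]
\end{lemma}

\begin{proof}
Take $\kappa<q_0<q$ and choose $N$ with
\[
\mu_N(q_0)^{q_0}>1+2^{q_0}+\int_2^\infty q_0t^{q_0-1-q}\,dt .
\]
By \eqref{eq:crude} there is $t_1\ge2$ such that $\int_{t_1}^\infty q_0t^{q_0-1}\Prob(\Psi_N(u)\ge t)\,dt\le1$ whenever $L(u)=1$. Write $\E\Psi_N(u)^{q_0}$ as a tail integral. We see that each $u\ne0$ has a level $t\in[2,t_1]$ with
\[
\Prob\big(\Psi_N(u)\ge tL(u)\big)\ge t^{-q}.
\]
We prove by induction on $i$ that the probability in the lemma is at least $(t_1y)^{-q}$ for all $u\neq0$ and $1/t_1\le y\le2^i$. This is trivial if $y\le1$. If $y>1$, stop when the loss first reaches $tL(u)$. With probability at least $t^{-q}$ this happens within $N$ steps. Then apply the strong Markov property and the induction hypothesis at the level $y/t\in[1/t_1,2^{i-1}]$.
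\end{proof}

The last lemma shows that no positive fraction of runs beats the mean rate in a time-averaged sense.

\begin{lemma}\label{lem:cesaro}
For $s>\rho_2$ put $Q(u)=\sum_{n\ge1}n^{s-1}L(\tP_nu)$. Then $Q(u_0)=\infty$ almost surely.
\end{lemma}

\begin{proof}
By \eqref{eq:fwd}, \eqref{eq:cov} and \eqref{eq:energy},
\[
\Var\langle e_k,\tP_nu\rangle\le2\eta^2\lambda_k\sum_j\E L(\tP_ju)\le C\lambda_k\|u\|^2 .
\]
Discard the finitely many $k$ with $\lambda_k>\min\{1,1/\eta\}/2$. For the remaining $k$ and $n\le1/\lambda_k$, we have $(1-\eta\lambda_k)^{2n}\ge c$. Let $\calE$ be any event of positive probability. The inequality $X^2\ge\frac12(\E X)^2-(X-\E X)^2$ gives
\[
\E\big(\mathbf 1_\calE\langle e_k,\tP_nu\rangle^2\big)\ge c\,\Prob(\calE)\langle e_k,u\rangle^2-C\lambda_k\|u\|^2 .
\]
Multiply by $\lambda_kn^{s-1}$ and sum over $1\le n\le1/\lambda_k$. For any finite set $\Lambda$ of these indices $k$,
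\begin{equation}\label{eq:modes}
\E\big(\mathbf 1_\calE Q(u)\big)\ge\sum_{k\in\Lambda}\big(c\,\Prob(\calE)\lambda_k^{1-s}\langle e_k,u\rangle^2-C\lambda_k^{2-s}\|u\|^2\big).
\end{equation}

Suppose first that $\beta(u_0)<\delta$. We may decrease $s$ so that $\beta(u_0)<s-1<\delta$. For $u=u_0$, the positive terms of \eqref{eq:modes} form a divergent series and the negative terms a convergent one. So $\E(\mathbf 1_\calE Q(u_0))=\infty$ for every $\calE$, which proves the claim.

Otherwise $s-1>\delta$. Take $u=e_k$ and $\Lambda=\{k\}$. For all but finitely many $k$ we get $\E(\mathbf 1_\calE Q(e_k))\ge c\,\Prob(\calE)\lambda_k^{1-s}$. Since $\sum\lambda_k^{2-s}=\infty$ and $\calE$ is arbitrary,
\[
\int Q(a_x)\,dx=\sum_k\lambda_kQ(e_k)=\infty\quad\text{a.s.}
\]
Now condition on $G_4,G_5,\dots$, and use $Q(u_0)\ge\sum_nn^{s-1}L(\tP_{n+4,4}\tP_4u_0)$. The partial sums are nonnegative polynomials of degree at most $8$ in $(G_0,\dots,G_3)$. Their conditional means tend to infinity almost surely, by Lemma~\ref{lem:nondeg}(b) and the last display applied to the shifted chain. By Lemma~\ref{lem:tools}(a) the sum is almost surely infinite.
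\end{proof}

\subsection{Exact Convergence Rates}\label{sec:final}

\begin{theorem}[Exact rates]\label{thm:main}
Let $d/2<m\le\infty$, $\varepsilon>0$, $0<\eta\tau<2$ and $\phi_0\ne\bar\phi$ in $H$. Define $\rho_p$ by \eqref{eq:rho} and $\kappa\in[\frac12+\frac1{\eta\tau},\infty)$ by \eqref{eq:kappa}.
\begin{enumerate}
\item[(i)] For SGD and every $1\le q<\infty$,
\[
\rate[\calF(\phi_n)]_q=\rho_{2q},\qquad \rate\calF(\phi_n)=\rho_\infty\quad\text{a.s.}
\]
\item[(ii)] For the discretized SME and every $1\le q<\kappa$,
\[
\rate[\calF(\widetilde\varphi_n)]_q=\rho_2,\qquad \rate\calF(\widetilde\varphi_n)=\rho_2-\frac1\kappa\quad\text{a.s.}
\]
For $q>\kappa$ we have $\limsup_nn^{-1}\log\E\calF(\widetilde\varphi_n)^q>0$.
\item[(iii)] For the SME \eqref{eq:sme}, $\ \rate\calF(\varphi(n\eta))\ge\rho_2-\dfrac{2\eta\tau}{2+\eta\tau}$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} The almost sure statement is Lemmas~\ref{lem:point} and~\ref{lem:spike}. For the moments, put $p=2q$ and $f_n=[L(\Phi_nK)]_q$.

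Lemma~\ref{lem:decay} gives $\rate\E L(\Phi_nK)\ge1+\delta$. Lemma~\ref{lem:point} and Minkowski's inequality give $\rate[L(\Phi_nK)]_{q'}\ge2\delta$ for every finite $q'$. Interpolating and letting $q'\to\infty$, we obtain
\[
\rate(f_n)\ge2\delta+\frac{1-\delta}q\ge\rho_p,\qquad\text{and so}\qquad\rate(f_n^q)\ge1 .
\]
Apply Lemma~\ref{lem:mart}(b) to \eqref{eq:bwd}:
\[
[L(u_n)]_q\le CL(S^nu_0)+C\sum_{j<n}L(S^ju_0)f_{n-1-j}+C\Big(\sum_{j<n}\|S^jv_0\|_p^p\,f_{n-1-j}^q\Big)^{1/q}.
\]
By \eqref{eq:conv} and Lemma~\ref{lem:mean}(a),(d), each term has rate at least $\rho_p$.

Conversely, suppose that $[L(u_n)]_q=O(n^{-r})$. By \eqref{eq:kick},
\[
(\E\|v_n\|_p^p)^{1/q}=[\zeta_n^2]_q=O(n^{-r}).
\]
We have $\E v_n=S^nv_0$ and $\E(v_{n+1}\mid x_0)=S^nv_0-\eta\zeta_0S^nR(\cdot-x_0)$, with $[\zeta_0]_p>0$. Jensen's inequality shows that $\|S^nv_0\|_p^2$ and $\|S^nR\|_p^2$ are both $O(n^{-r})$. By Lemma~\ref{lem:mean}(d), $r\le\rho_p$.

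\emph{Part (ii).} Write $L_n=L(\widetilde u_n)$. For $q<\kappa$, the rate of $[L_n]_q$ is at least $\rho_2$ by Lemma~\ref{lem:decay}. It is at most $\rho_2$ by part (i), since $[L_n]_q\ge\E L(u_n)$. For $q>\kappa$, use Lemma~\ref{lem:burst} with an exponent $q'\in(\kappa,q)$ and $y=2^i$. It gives $\sum_{n\le Ni}\E L_n^q\ge c2^{i(q-q')}L(u_0)^q$, which is the stated growth. Letting $q\uparrow\kappa$ in \eqref{eq:BC} gives $\rate(L_n)\ge\rho_2-1/\kappa$ almost surely.

Suppose that this inequality is strict with positive probability. Then there are $r>0$ and $q>\kappa$ with $r+1/q>\rho_2$, such that $\calE=\{n^rL_n\to0\}$ has positive probability. Take $N$ from Lemma~\ref{lem:burst}, and let $\mathfrak F_n=\sigma(G_0,\dots,G_{n-1})$. For $2^i\le n<2^{i+1}$ put
\[
t_n=2^{ri}L_n,\qquad B_n=\Big\{\max_{n\le j\le n+Ni}L_j\ge2^{-ri}\Big\},\qquad p_n=\Prob(B_n\mid\mathfrak F_n).
\]
By Lemma~\ref{lem:burst}, $p_n\ge ct_n^q$ whenever $2^{-i}\le t_n\le1$.

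Split the block $[2^i,2^{i+1})$ into residue classes modulo $Ni$, and apply Lemma~\ref{lem:tools}(c) in each class with $t=i$. The probability that no $B_n$ in the block occurs while $\sum p_n\ge Ni^2$ is at most $Nie^{-i}$. This is summable in $i$. On $\calE$, for large $i$, no $B_n$ occurs and $t_n\le1$. Hence almost surely on $\calE$, for all large $i$,
\[
\sum_{2^i\le n<2^{i+1}}t_n^q\le\frac{Ni^2}c+1 .
\]
By H\"older's inequality, the sum of $L_n$ over the block is $O(i^{2/q}2^{i(1-r-1/q)})$. So $\sum_nn^{s-1}L_n<\infty$ almost surely on $\calE$ for $\rho_2<s<r+1/q$. This contradicts Lemma~\ref{lem:cesaro}.

\emph{Part (iii)} is proved in Appendix~\ref{app:cont}.
\end{proof}

Since $1/\kappa\le2\eta\tau/(2+\eta\tau)<\eta\tau$, the theorem yields the following comparison.

\begin{corollary}\label{cor:compare}
\begin{enumerate}
\item[(a)] Suppose that $\rho_\infty<\rho_2$. This holds for every $m<\infty$, unless $s_\infty(u_0)=s_2(u_0)\le m-d$. If $\eta\tau\le\rho_2-\rho_\infty$, then the SME and its discretization both have a strictly larger almost sure rate than SGD. For the discretization, the difference tends to $\rho_2-\rho_\infty$ as $\eta\to0$.
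\item[(b)] Suppose that $\rho_\infty=\rho_2$, which always holds for $m=\infty$. Then the discretized SME has a strictly smaller almost sure rate than SGD, for every admissible $\eta$.
\end{enumerate}
\end{corollary}

\begin{remark}
The almost sure rate describes the best polynomial bound valid at all iterations, and it is determined by sparse times. For either discrete dynamics and any $r<\rho_2$, Markov's inequality gives $\sum_nn^{-1}\Prob(\calF>n^{-r})<\infty$. By Kronecker's lemma, the loss is almost surely below $n^{-r}$ outside a set of iterations of density zero. Theorem~\ref{thm:main} does not conflict with~\cite{CLNY}, whose estimates concern bounded time intervals.
\end{remark}

\section{Examples}\label{sec:examples}

We take $\phi_0=0$. All values below follow from Theorem~\ref{thm:main}, and no simulation is used.

\subsection{Example 1: A Smooth Target}

Let $\bar\phi\ne0$ be smooth and $m<\infty$. Then
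\[
\rho_p=2-\frac dm\Big(1-\frac1p\Big).
\]
SGD has almost sure rate $2-d/m$, while the discretized SME has rate $2-d/(2m)-1/\kappa$. The singularities responsible for the gap are made by the algorithm: each step leaves a translate of $K$ in the iterate. When $d/2<m<d$, the almost sure rate of SGD is below $1$, although its expected loss has rate above $1$.

\subsection{Example 2: An Image with Edges}

Let $\bar\phi$ be the indicator of a smooth domain with nonempty boundary, so that $s_p(\bar\phi)=1/p$. Let $d\le m<\infty$. Then $\rho_p=1+1/(pm)$. For $1\le q<\kappa$,
\[
\rate\E\calF(\phi_n)^q=q+\frac1{2m},\qquad \rate\E\calF(\widetilde\varphi_n)^q=q+\frac q{2m}.
\]
These agree only for $q=1$. When $\eta\tau<2/3$ we have $\kappa>2$, so the SME already has the wrong exponent for the test functional $\calF^2$. Almost surely, SGD has rate $1$ and the discretized SME has rate $1+1/(2m)-1/\kappa$.

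\subsection{Example 3: The Gaussian Kernel}

Let $m=\infty$. If $\beta(\bar\phi)>0$, then $\bar\phi$ is real analytic on the torus. So $\beta(\bar\phi)=0$ for any image with edges, and also for the periodic extension of the synthetic target in~\cite[Section~5.2]{CLNY}. For these targets $\rho_p=1$ for all $p$. Every moment of the SGD loss has rate $1$, and so does almost every run. The discretized SME has almost sure rate $1-1/\kappa<1$, and its moments of order above $\kappa$ are unbounded.

\section{Conclusion}

Matching the covariance of the gradient noise reproduces the expected loss of SGD in this inverse problem exactly. It does not reproduce the convergence rate of a run. The SME misses the spikes that SGD has at singularities, an error that survives the limit $\eta\to0$. Its discretization also adds bursts that SGD does not have.

Three points remain open. We characterize and bound $\kappa$, but have no formula for it. For the continuous-time SME we prove only the one-sided bound of Theorem~\ref{thm:main}(iii). Finally, our proofs use translation invariance, so they do not cover the square with the sine basis used in the simulations of~\cite{CLNY}.

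\appendix

\section{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

(a) For $0<\lambda\le1\le\tau$ we have $(1-\eta\lambda)^2\le1-c_0\lambda$. This gives the monotonicity and the bound on the sum. It also gives $\lambda^b(1-\eta\lambda)^{2n}\le C_bn^{-b}$ for $b\ge0$. Hence
\[
\rate\|S^nu\|^2\ge\beta(u),\qquad\rate L(S^nu)\ge1+\beta(u).
\]
The bound on $h_n$ is the case $u=K$. Conversely, $\sum_nn^b\lambda(1-\eta\lambda)^{2n}\ge c\lambda^{-b}$ for small $\lambda$. So $\rate L(S^nu)>1+b$ implies $\beta(u)\ge b$.

(b) By the Cauchy--Schwarz inequality,
\[
\|K*u\|_\infty^2\le2\sum_k\lambda_k^{1-\vartheta}\cdot\sum_k\lambda_k^\vartheta\langle u,e_k\rangle^2 .
\]
Apply H\"older's inequality to the last sum.

(c) We use a standard consequence of Poisson summation. If $\chi$ is supported in a fixed ball of $\mathbb R^d$, then the kernel with Fourier coefficients $\chi(2^{-j}k)$ has $L^p$ norm at most $C2^{jd(1-1/p)}\|\chi\|_{C^{d+1}}$, for $1\le p\le\infty$.

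On a fixed annulus, $2^{jm}\widehat K(2^j\xi)$ and its reciprocal are bounded in $C^{d+1}$, uniformly in $j$. Therefore
\[
\|\Delta_j(K*u)\|_p\asymp2^{-jm}\|\Delta_ju\|_p,\qquad\|\Delta_jR\|_p\le C2^{-j(2m-d+d/p)}.
\]
The matching lower bound for $R$ follows from $\Delta_jR(0)\asymp2^{j(d-2m)}$ and Bernstein's inequality $\|\Delta_jR\|_\infty\le C2^{jd/p}\|\Delta_jR\|_p$.

(d) Let $m<\infty$ and $f=K*u$, so that $s_p(f)\ge m-d/2>0$. Consider the symbol $(1-\eta\widehat K(2^j\xi)^2)^n$ on a fixed annulus, or on a ball if $j=0$. Its derivatives of order at most $d+1$ are bounded by $C\exp(-cn2^{-2mj})$. For $0<s<s_p(f)$ this gives
\[
\|S^nf\|_p\le C\sum_j\exp(-cn2^{-2mj})\|\Delta_jf\|_p=O(n^{-s/(2m)}).
\]
For large $j$ and $n=\lceil2^{2mj}\rceil$, the reciprocal symbol is bounded in $C^{d+1}$ on the annulus. So $\|\Delta_jf\|_p\le C\|S^nf\|_p$. It follows that $\rate\|S^nf\|_p^2=s_p(f)/m$. Apply this to $v_0$ and $R$, and use (c).

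If $m=\infty$, then $\delta=1$ and $\|K*S^{n+l}u\|_\infty^2\le h_n\|S^lu\|^2$. With (a), this shows that $\rate\|K*S^nu\|_p^2=1+\beta(u)$ for all $p\ge2$. Take $u=u_0$ and $u=K$. \qed

\section{Proof of Theorem~\ref{thm:main}(iii)}\label{app:cont}

Fix $1\le q<\frac12+\frac1{\eta\tau}$, and put
\[
y(t)=[L(\varphi(t)-\bar\phi)]_q,\qquad \gamma(t)=(2q-1)\eta\sum_k\lambda_k^2e^{-2\lambda_kt}.
\]
Apply Lemma~\ref{lem:tools}(b) with $p=2q$ to the mild form of \eqref{eq:sme}, multiplied by $A^{1/2}$. This gives
\[
y(t)\le L(e^{-tA}u_0)+\int_0^t\gamma(s)y(t-s)\,ds,\qquad\theta:=\int_0^\infty\gamma=\frac{(2q-1)\eta\tau}2<1 .
\]
Let $0<r<\rho_2$ with $r\ne1$, and let $\max\{r,1\}<r'<1+\delta$. As in Lemma~\ref{lem:mean}(a), $L(e^{-tA}u_0)=O(t^{-r})$ and $\gamma(t)=O(t^{-r'})$.

Put $\omega(t)=(T+t)^{-r}$ with $T\ge1$. Choose $\alpha\in(0,1)$ so that $\theta(1-\alpha)^{-r}<1$. Splitting the integral at $s=\alpha(T+t)$, we get
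\[
\frac1{\omega(t)}\int_0^t\gamma(s)\omega(t-s)\,ds\le\theta(1-\alpha)^{-r}+C_\alpha T^{\max\{r,1\}-r'}.
\]
For large $T$ the right side is less than $1$. Since $y$ is locally bounded, it follows that $\sup_ty(t)/\omega(t)<\infty$. By \eqref{eq:BC}, $\rate\calF(\varphi(n\eta))\ge r-1/q$ almost surely. Let $r\uparrow\rho_2$ and $q\uparrow\frac12+\frac1{\eta\tau}$. \qed

\end{document}
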